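# Stable Districts in Arbitrary Networks: Near-Linear Approximation and Conditionally Tight Exact Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable graph matching assigns the vertices of a network to centers with quotas, with preferences on both sides given by shortest-path distances. For $n$ vertices, $m$ edges and $k$ centers, the algorithms of Eppstein, Goodrich, Korkmaz and Mamano take about $km$ time unless the graph has small separators. We give faster algorithms for arbitrary directed or undirected graphs with integer edge lengths between $1$ and $W$.

Our main result is a randomized algorithm, built from Dijkstra's algorithm and sampling, that finds a maximal matching among the node–center pairs within a given distance in $O(m\,\mathrm{polylog}\,n)$ expected time. It yields a $(1+\varepsilon)$-stable matching that meets every quota exactly, in $O(\varepsilon^{-1}m\log(nW)\,\mathrm{polylog}\,n)$ expected time. We also find an exactly stable matching in $O((m+n\log n)\sqrt{nW})$ time. Under the directed cycle detection hypothesis, none of the factors $k$, $1/\varepsilon$ and $\sqrt{nW}$ can be replaced by a smaller power, even in sparse undirected graphs with equal quotas.

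## 1 Introduction

Schools, polling places and clinics can each serve only a limited population. When a region is divided among them, some residents must be sent past their nearest facility. *Stability* gives each of these residents a justification: every closer facility is filled by people who live at least as near to it.

Eppstein, Goodrich, Korkmaz and Mamano [7] proposed this rule for drawing districts in road networks. Their circle-growing algorithm runs one shortest-path search per center and takes $O(k(m+n\log n))$ time. Their nearest-neighbor chain algorithm takes $O(n^{3/2}\log n)$ time, but needs a hierarchy of separators of size $O(\sqrt n)$. We ask how quickly stable districts can be found when nothing is assumed about the shape of the network.

Let $G$ be a simple directed graph with $n$ vertices, $m$ edges, and edge lengths in $\{1,\dots,W\}$. An undirected edge counts as two opposite edges. Every vertex is a *node*, and $k$ vertices are also *centers*, with positive integer quotas that sum to $n$. We assume that every node can reach every center, and that arithmetic on path lengths takes constant time. A node $u$ and a center $c$ both judge each other by the distance $d(u,c)$ from $u$ to $c$.

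**Definition 1 (Stable graph matching).** Let $\pi$ assign the nodes to centers so that every quota is met exactly, and let $\alpha\ge1$. A pair $(u,c)$ is *$\alpha$-blocking* if
$$\alpha\, d(u,c)<d(u,\pi(u))\quad\text{and}\quad \alpha\, d(u,c)<d(v,c)\ \text{ for some $v$ with }\pi(v)=c.$$
The assignment is *$\alpha$-stable* if it has no such pair, and *stable* if it is $1$-stable.

For $\alpha=1$ this is the stability condition of [7]. If distances are tied, there may be several stable matchings, and we accept any of them.

### 1.1 New Results

A stable matching can be built by matching pairs in increasing order of distance. The difficulty is that a sparse graph can have quadratically many pairs at about the same distance. A single search from all the centers may send every node to the same center, and so make almost no progress.

We get around this by treating first the vertices that have many nodes on one side and many free places on the other. Such a vertex lets us match many pairs at once. Once these vertices are gone, searches can be cut off wherever they overlap too much. Our contributions are as follows.

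- **Threshold matching.** For any $r$, we find a maximal matching among the pairs at distance at most $r$ in $O(m\log^{11}n)$ expected time (Theorem 6). The threshold is exact, and the time depends on neither $k$ nor $W$.
- **Approximate stability.** We find a $(1+\varepsilon)$-stable matching in $O(\varepsilon^{-1}m\log^{11}n\log(nW))$ expected time. If preferences distinguish only $D$ bands of distance, such as whole minutes of travel, we find a matching that is stable for those preferences in $O(Dm\log^{11}n)$ expected time (Theorem 7).
- **Exact stability.** We find a stable matching deterministically in $O((m+n\log n)\sqrt{nW})$ time, and in $O(m\sqrt n)$ time for unit lengths (Theorem 8). Thus $O(n^{3/2})$ time suffices in every sparse unweighted graph.
- **Lower bounds.** Under the directed cycle detection hypothesis, the exponents of $k$, $D$, $1/\varepsilon$ and $nW$ in these bounds are optimal for sparse graphs (Theorem 10). With polynomially large lengths, exact stability is at least as hard as negative triangle detection, even in road networks in which each edge has at most one crossing (Theorem 11).

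The results are theoretical. We have not optimized the logarithmic factors or run experiments.

### 1.2 Prior Related Work

Stable matching is due to Gale and Shapley [11]. Preferences defined by distance were studied for point processes by Hoffman, Holroyd and Peres [12], and for pixel grids by Eppstein, Goodrich and Mamano [8]. Arkin et al. [3] considered closest-pair algorithms and $\alpha$-stability for geometric roommates. The graph version comes from [7], whose separator bound uses the data structure of [9].

The strongest baseline for Theorems 6 and 7 comes from flows, although we have not seen it stated for this problem. Give every node capacity one, give every center its quota as capacity, and pay a reward of $r+\frac12$ for each unit routed. An integral minimum-cost flow then gives a maximal matching at integer threshold $r$. For polynomially bounded lengths, the interior-point algorithm of Chen et al. [5] computes it in $m^{1+o(1)}$ time. Theorem 6 reduces the overhead from subpolynomial to polylogarithmic, removes the dependence on the lengths, and uses no flow computation.

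Several of our ingredients have well-known antecedents. Estimating the sizes of balls by sampling goes back to Cohen [6], and truncating simultaneous searches is central to the distance oracles of Thorup and Zwick [16]. Reducing degrees by processing random samples appears in parallel matching algorithms [4, 13]. Theorem 8 uses a thin distance layer, as Even and Tarjan [10] do in their analysis of blocking flows. Our lower bounds use paths of staggered lengths, as Roditty and Zwick [15] do for dynamic shortest paths.

## 2 Threshold matching

Regard a center with remaining quota $q$ as $q$ separate *seats*.

**Definition 2 (Threshold matching).** Given some nodes, at most $n$ seats, and an integer $r\ge0$, call a node and a seat *admissible* if their distance is at most $r$. Find a matching of admissible pairs that leaves no admissible pair with both members unmatched.

We first modify the graph.

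- Multiply all lengths by $2n+1$, and replace $r$ by $(2n+1)r+2n$.
- Represent the $i$th given node by a new *source* vertex, with one edge of length $i$ to that node.
- Represent the $j$th seat by a new *sink* vertex, with one edge of length $j$ from its center.

The admissible pairs do not change, and the new graph has at most $3n$ vertices and $O(m)$ edges. For any fixed vertex, its finite distances from different sources are now distinct, and so are its finite distances to different sinks.

Let $\mathrm{In}(w,s)$ be the set of currently unmatched sources $a$ with $d(a,w)\le s$. Let $\mathrm{Out}(w,s)$ be the set of currently unmatched sinks $b$ with $d(w,b)\le s$. We call these sets *balls*. We never undo a match, so balls only shrink.

**Definition 3.** A *hub* is a pair $h=(w_h,s_h)$ of a vertex and a number. Its two *sides* are
$$X_h=\mathrm{In}(w_h,s_h),\qquad Y_h=\mathrm{Out}(w_h,r-s_h).$$
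Its *width* is $\min(|X_h|,|Y_h|)$. The width of the instance is the largest width of any hub.

Every pair in $X_h\times Y_h$ is admissible. Conversely, an unmatched admissible pair $(a,b)$ gives the hub $(a,0)$ positive width. Our task is therefore to reduce the width of the instance to zero, and we do so by halving it repeatedly.

Let $L=\lceil\log_2 3n\rceil$, and let $K$ be a sufficiently large constant multiple of $L$. "With high probability" means with probability at least $1-n^{-\gamma}$, where the constant $\gamma$ can be made as large as needed by increasing $K$ and the number of repetitions. All union bounds range over polynomially many events.

### 2.1 Listing and measuring balls

A *label* $h$ consists of a vertex $w_h$ and an offset $o_h$. Its *key* at a vertex $v$ is $o_h+d(w_h,v)$. We rank the labels at $v$ by increasing key, break ties by a fixed order, and ignore infinite keys. The next lemma is standard.

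**Lemma 1.** *Given $Q\le n^{O(1)}$ labels, we can find the $J$ best labels at every vertex, with their keys, in $O((Jm+Q)\log n)$ time.*

*Proof.* Run Dijkstra's algorithm on triples (tentative key, label, vertex). Accept an extracted triple if its vertex holds fewer than $J$ labels and does not yet hold this one. Relax outgoing edges only for accepted triples. Each edge is relaxed at most $J$ times.

Suppose that $u$ lies on a shortest path from $w_h$ to $v$. Any label that beats $h$ at $u$ also beats it at $v$. Hence, if $h$ is among the $J$ best at $v$, it is among the $J$ best along the whole path. By induction in order of key, every such label is accepted with its correct key before any worse label reaches that vertex. ∎

Lemma 1 lets us *list* a family of balls. Give the ball $\mathrm{Out}(w,s)$ the offset $-s$, so that it contains an unmatched sink exactly when its key there is at most zero. With $J=K+1$, we learn for each sink either all the balls that contain it, or that there are more than $K$ of them. Balls of sources are handled in the reversed graph.

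**Lemma 2.** *Given $x>0$, we can compute in $O(mL^2)$ time a radius $\rho(w)$, possibly infinite, for every vertex $w$. With high probability:*

1. *if $|\mathrm{In}(w,s)|\ge x$, then $\rho(w)\le s$;*
2. *if $\rho(w)$ is finite, then $x/2\le|\mathrm{In}(w,\rho(w))|\le\lceil x\rceil$.*

*The same holds for balls of sinks.*

*Proof.* If $x\le K$, use Lemma 1 to find the distance from the $\lceil x\rceil$th nearest unmatched source. Otherwise, sample the unmatched sources independently with probability $K/x$, and take the distance from the $\lceil 3K/4\rceil$th nearest sampled source. In either case the radius is infinite if there are too few such sources.

By Chernoff bounds, the nearest $\lceil x\rceil$ sources, if that many reach $w$, include at least $3K/4$ samples. Those among the nearest $\lfloor x/2\rfloor$ include fewer. Both claims follow, because the distances are distinct. ∎

### 2.2 Offer algorithm

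We first handle hubs whose sources are known explicitly. A *group* is an explicit set of sources. An *offer* consists of a group and a ball of sinks, given by its vertex and radius, such that all pairs between the two are admissible. For a parameter $\mu>0$, a group and its offers are *active* while the group has at least $\mu$ unmatched sources.

**Algorithm 1.** Offer algorithm

**Input:** groups, with each source in at most $K$ of them; an integer $\beta\ge1$; and $Q\le n^{O(1)}$ offers, each with at most $\beta\mu$ sinks.

**Output:** a matching after which every active offer has an empty ball.

For $p=2^{-\lceil\log_2Q\rceil},\dots,\frac14,\frac12,1$, repeat the following $\beta K$ times.

1. Sample each active offer independently with probability $p$.
2. List the sampled balls. Report failure if some unmatched sink lies in more than $K$ of them.
3. Scan the sampled offers in a fixed order. If an offer is still active, choose $\lceil\mu\rceil$ of its unmatched sinks uniformly at random, or all of them if fewer remain. Match them to unmatched sources of its group.

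**Lemma 3.** *For $\beta\le n^{O(1)}$, Algorithm 1 succeeds with high probability and takes $O(\beta L^3(Lm+Q))$ time.*

*Proof.* We analyze the process as if Step 2 always listed the balls in full. We claim that, after the stage with probability $p$, every unmatched sink lies in fewer than $1/p$ active offers.

Fix a sink $b$, and reveal each offer's sampling decision only when the scan reaches that offer. Whenever the scan reaches an active offer containing $b$, the conditional probability that $b$ is matched is at least $p/\beta$. Suppose that $b$ ends the stage unmatched and in at least $1/p$ active offers. These offers were active throughout the stage, so $b$ survived at least $\beta K/p$ such trials. This has probability at most $e^{-K}$, which proves the claim. For $p=1$, the claim is the required output condition.

It also follows that each unmatched sink starts the stage with probability $p$ in at most $2/p$ active offers. For the first stage, this holds because $Q\le1/p$. The sink thus lies in at most two sampled balls in expectation, and with high probability Step 2 never fails.

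There are $O(\beta L^2)$ repetitions, each taking $O((Km+Q)L)$ time by Lemma 1. Updating the group sizes takes $O(K)$ time per match. ∎

The side $Y_h$ of a hub may be far too large to serve as an offer. A bound on the width of the instance lets us cover it by small balls. From now on, for an integer $M\ge1$, put
$$\mu=\frac{M}{16L},\qquad \beta=32L,\qquad\text{so that }\ \beta\mu=2M.$$

**Lemma 4.** *Suppose that the instance has width less than $2M$. We are given at most $3n$ hubs, each with an explicit set $P_h\subseteq X_h$ of size at least $\mu$. No source lies in more than $K$ of these sets. In $O(mL^6)$ time we can extend the matching, using only sources from these sets, so that with high probability each given hub has either $Y_h=\emptyset$ or fewer than $\mu$ unmatched sources in $P_h$.*

*Proof.* Treat each hub as a label with key $t_h(v)=s_h+d(w_h,v)$, and find the $\beta K$ best labels at every vertex. Say that $v$ *keeps* these labels. Every source in $P_h$ is within distance $t_h(v)$ of $v$.

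Suppose that $t_h(v)$ is finite but $v$ does not keep $h$. Then $v$ keeps $\beta K$ hubs with keys at most $t_h(v)$. Their groups contain at least $\beta K\mu/K=2M$ distinct sources, all in $\mathrm{In}(v,t_h(v))$. The hub $(v,t_h(v))$ has width less than $2M$, so
$$|\mathrm{Out}(v,r-t_h(v))|<2M. \tag{1}$$

Give the group $P_h$ the following offers:

- the ball $Y_h$, if $w_h$ does not keep $h$;
- the ball $\mathrm{Out}(v,\,r-t_h(u)-\mathrm{len}(u,v))$, for each edge $(u,v)$ such that $u$ keeps $h$ and $v$ does not;
- the ball $\mathrm{Out}(b,0)=\{b\}$, for each unmatched sink $b$ that keeps $h$ and has $t_h(b)\le r$.

Each of these balls is contained in $Y_h$. Each has at most $2M=\beta\mu$ sinks, by (1) and the inequality $t_h(v)\le t_h(u)+\mathrm{len}(u,v)$.

The balls also cover $Y_h$. Given $b\in Y_h$, follow a shortest path from $w_h$ to $b$. The first vertex that does not keep $h$ supplies an offer containing $b$. If every vertex on the path keeps $h$, then $\{b\}$ is an offer.

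There are $O(\beta Km)=O(L^2m)$ offers in total. Apply Lemma 3. ∎

### 2.3 Hub-sampling algorithm

To use Lemma 4, we need hubs whose source sides overlap only a little. We obtain them by sampling. We then show that the matches made for the sample also shrink the unsampled hubs.

**Algorithm 2.** Hub-sampling algorithm

**Input:** an instance of width less than $2M$, and a set $H$ of at most $3n$ hubs, each with $|X_h|\le M$.

**Output:** a matching after which each input hub has width less than $M/4$.

Repeat the following round $\Theta(L^4)$ times.

1. Apply Lemma 2 with $x=M/4$ to sources and to sinks, obtaining radii $\rho^{\rm in}$ and $\rho^{\rm out}$. Keep $h$ in $H$ only if $s_h\ge\rho^{\rm in}(w_h)$ and $r-s_h\ge\rho^{\rm out}(w_h)$.
2. Choose $i$ uniformly from $\{0,\dots,L-1\}$. Form $S\subseteq H$ by sampling independently with probability $p=2^{-i}$, and list the balls $X_h$ for $h\in S$.
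3. Call a source *usable* if it lies in at most $K$ of these balls and, when $i>0$, in at least $K/8$ of them. For $h\in S$, let $P_h$ consist of the usable sources in $X_h$.
4. Apply Lemma 4 to $S'=\{h\in S:|P_h|\ge2\mu\}$.

**Lemma 5.** *Algorithm 2 succeeds with high probability and takes $O(mL^{10})$ time.*

*Proof.* The time bound follows from Lemma 4. A hub discarded in Step 1 has width less than $M/4$, so it suffices to show that $H$ becomes empty.

Fix a round. Below, $H$, $X_h$ and $Y_h$ refer to their values just after Step 1. At that time every hub in $H$ satisfies
$$M/8\le|X_h|\le M,\qquad |Y_h|\ge M/8.$$
Let $A^*$ and $B^*$ be the sources and sinks matched during the round. Define the *loss* of a hub, and the total loss, by
$$\lambda_h=\frac{|X_h\cap A^*|}{|X_h|}+\frac{|Y_h\cap B^*|}{|Y_h|},\qquad \Lambda=\sum_{h\in H}\lambda_h .$$
Each hub in $S'$ loses more than $\mu$ sources or all of its sinks. Therefore
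$$\sum_{h\in S}\lambda_h\ \ge\ \frac{|S'|}{16L}. \tag{2}$$

*The set $S'$ is large.* Let $\deg(a)$ be the number of hubs $h\in H$ with $a\in X_h$. The *level* of $a$ is the least $j\ge0$ with $2^{-j}\deg(a)\le K/2$, and it is less than $L$. For each hub $h$, fix a level $i_h$ shared by at least $M/(8L)=2\mu$ sources of $X_h$.

If $i=0$, every source of level $0$ is usable. If $i>0$, a source of level $i$ lies in between $K/4$ and $K/2$ sampled balls in expectation, so with high probability all such sources are usable. In both cases, $S'$ contains every sampled hub with $i_h=i$. Thus
$$|S'|/p\ \ge\ Z:=2^i\,|\{h\in S:i_h=i\}|,\qquad\text{where }\ \mathbb E Z=|H|/L. \tag{3}$$

*Loss in the sample implies loss overall.* We show that, with high probability,
$$\sum_{h\in S}\lambda_h\le514\,p\,\Lambda. \tag{4}$$
This is immediate if $i=0$, so suppose that $i>0$. For a source or sink $z$, let $\omega_h(z)$ equal $1/|X_h|$ if $z\in X_h$, equal $1/|Y_h|$ if $z\in Y_h$, and equal zero otherwise. Put $\omega(z)=\sum_{h\in H}\omega_h(z)$, so that
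$$\Lambda=\sum_{z\in A^*\cup B^*}\omega(z).$$
Each $\omega_h(z)$ is at most $8/M$. By Chernoff bounds, simultaneously for all $z$,
$$\sum_{h\in S}\omega_h(z)\le2p\,\omega(z)+8K/M. \tag{5}$$
Also by Chernoff bounds, no source with $p\deg(a)<K/32$ lies in $K/8$ or more sampled balls. Every usable source therefore satisfies
$$p\,\omega(a)\ge p\deg(a)/M\ge K/(32M). \tag{6}$$

The sets $A^*$ and $B^*$ depend on the sample, but (5) holds for every $z$, so we may sum it over them. Since $|A^*|=|B^*|$ and all sources in $A^*$ are usable,
$$\sum_{h\in S}\lambda_h\le2p\Lambda+\frac{16K|A^*|}{M}\le2p\Lambda+512\,p\sum_{a\in A^*}\omega(a)\le514\,p\Lambda .$$

*The number of rounds.* Together, (2), (3) and (4) give $\Lambda=\Omega(Z/L)$. Consider the potential
$$\Psi=\sum_{h\in H}\big(\ln(1+|X_h|)+\ln(1+|Y_h|)\big)\ \le\ 2L|H|,$$
and set it to zero if any of the high-probability events fails. Step 1 cannot increase $\Psi$. Removing $j$ elements from a side of size $x\ge1$ lowers its term by at least $j/(1+x)\ge j/(2x)$. Hence Step 4 lowers $\Psi$ by at least $\Lambda/2$.

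We always have $Z\le2^L|H|\le6n|H|$, so the failure events contribute less than half of $\mathbb EZ$. The expected decrease in a round is therefore $\Omega(|H|/L^2)=\Omega(\Psi/L^3)$. Initially $\Psi=O(nL)$. By Markov's inequality, $\Psi<1$ with high probability after $O(L^4)$ rounds. A hub that survives Step 1 contributes at least $2\ln2>1$, so the next execution of Step 1 empties $H$. ∎

### 2.4 Width-halving algorithm

**Algorithm 3.** Width-halving algorithm

**Input:** a threshold matching instance.

**Output:** a maximal matching of admissible pairs.

For $M=2^{\lfloor\log_2n\rfloor},\dots,4,2,1$:

1. Perform four *forward passes*. In each pass, compute radii $\rho$ for the sources by Lemma 2 with $x=M$. Then run Algorithm 2 on the hubs $(w,\rho(w))$ with $\rho(w)$ finite.
2. Perform four *backward passes*. These are forward passes with all edges reversed and the roles of sources and sinks exchanged.

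**Theorem 6.** *Threshold matching can be solved in $O(m\log^{11}n)$ expected time. The output is always correct.*

*Proof.* We show that, with high probability, the iteration for $M$ reduces the width from less than $2M$ to less than $M$. Suppose that a hub $(w,s)$ has width at least $M$ after the iteration. Both its sides then had size at least $M$ throughout. One of them started with fewer than $2M$ elements, and by symmetry we may assume that it is $\mathrm{In}(w,s)$.

In each forward pass, Lemma 2 gives $\rho(w)\le s$. The hub $h=(w,\rho(w))$ therefore satisfies
$$X_h\subseteq\mathrm{In}(w,s),\qquad Y_h\supseteq\mathrm{Out}(w,r-s),$$
and it starts the pass with $M/2\le|X_h|\le M$. It ends the pass with width less than $M/4$. Since $|Y_h|\ge M$ still holds, more than $M/4$ sources of $X_h$ were matched. After four passes, $\mathrm{In}(w,s)$ has fewer than $M$ sources, a contradiction.

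The final width is less than one, so the matching is maximal. The $O(L)$ calls to Algorithm 2 take $O(mL^{11})$ time.

Only admissible pairs are ever matched, whatever the random choices. We check maximality with one search from all the unmatched sources, and start again if a failure was reported or the check fails. The expected number of attempts is constant. ∎

## 3 Stable graph matching

### 3.1 Distance-band algorithm

Let $r_1<\dots<r_D$ be nonnegative integers, with $r_D$ at least every node–center distance. The *band* of a pair $(u,c)$ is the least $i$ such that $d(u,c)\le r_i$. Under *banded preferences*, a lower band is preferred, and pairs in the same band are tied.

**Algorithm 4.** Distance-band algorithm

**Input:** a stable graph matching instance and thresholds $r_1<\dots<r_D$.

**Output:** an assignment that meets every quota.

For $i=1,\dots,D$, add a maximal matching at threshold $r_i$ between the unmatched nodes and the free seats.

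**Theorem 7.** *We can compute:*

1. *a stable matching for preferences with $D$ bands, in $O(Dm\log^{11}n)$ expected time;*
2. *a $(1+\varepsilon)$-stable matching, for any $0<\varepsilon\le1$, in $O(\varepsilon^{-1}m\log^{11}n\log(nW))$ expected time.*

*Proof.* Use Theorem 6 in Algorithm 4. All pairs are admissible in the last step, so every quota is met.

Consider a pair $(u,c)$ in band $i$. After step $i$, either $u$ is matched or $c$ is full. All matches made up to then have distance at most $r_i$. Hence either $d(u,\pi(u))\le r_i$, or $d(v,c)\le r_i$ for every $v$ assigned to $c$. This proves the first statement.

For the second, use the threshold $0$ and the distinct values $\lfloor(1+\varepsilon)^j\rfloor$ for $j\ge0$, up to the first one that is at least $nW$. There are $O(\varepsilon^{-1}\log(nW))$ of them. A pair in band $i$ has $r_i\le(1+\varepsilon)d(u,c)$, so it is not $(1+\varepsilon)$-blocking. ∎

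### 3.2 Exact algorithm

Repeatedly matching a closest remaining pair gives a stable matching [7], and this remains true with ties. Indeed, every match made while $u$ is unmatched and $c$ has a free seat has distance at most $d(u,c)$.

Our exact algorithm uses the fact that, once all short pairs are gone, the remaining nodes and centers have a small separator between them. Call a center *open* if it has a free seat. Let $f(v)$ be the distance from $v$ to the nearest open center.

**Algorithm 5.** Exact algorithm

**Input:** a stable graph matching instance. Put $T=\lceil\sqrt{nW}\rceil$.

**Output:** a stable matching.

1. While unmatched nodes remain, perform the following phase.
   - (a) Compute $f$, and let $t$ be its minimum over the unmatched nodes. If $t>T$, go to Step 2.
   - (b) Form the acyclic graph of *tight* edges, those $(v,v')$ with $f(v)=\mathrm{len}(v,v')+f(v')$.
   - (c) From each unmatched node $u$ with $f(u)=t$, search this graph depth-first for a center that is still open. If one is found, match $u$ to it. Whenever a search retreats along an edge, delete that edge for the rest of the phase.
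2. If nodes remain, let $C$ be the smallest of the sets $C_j=\{v:j\le f(v)<j+W\}$, for $1\le j\le T$.
   - (a) For each $x\in C$, list the unmatched nodes by distance to $x$ and the open centers by distance from $x$.
   - (b) Repeatedly choose the $x$ whose first remaining node and first remaining center have the smallest sum of distances, and match that pair.

**Theorem 8.** *Algorithm 5 finds a stable matching in $O((m+n\log n)\sqrt{nW})$ time. For $W=1$ it takes $O(m\sqrt n)$ time.*

*Proof.* In a phase, an unmatched node and an open center are at distance $t$ exactly when the node has $f$-value $t$ and a tight path joins them. An edge is deleted only when no open center can be reached through it along tight edges. The phase therefore matches only closest pairs, and it leaves none at distance $t$.

There are at most $T+1$ phases. Each computes one set of distances and deletes each edge at most once. Apart from the edges that it deletes, a search traverses at most $T$ edges, and it does so only if it matches a node. Step 1 thus takes $O(T(m+n\log n))$ time.

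In Step 2, every unmatched node has $f>T$ and every open center has $f=0$. Along an edge, $f$ decreases by at most $W$. On any path from an unmatched node to an open center, the last vertex with $f\ge j$ therefore lies in $C_j$. Each vertex lies in at most $W$ of the sets, so $|C|\le nW/T\le T$. For every remaining pair,
$$d(u,c)=\min_{x\in C}\big(d(u,x)+d(x,c)\big),$$
so Step 2 also matches closest pairs. It needs $2|C|$ shortest-path searches, $O(|C|)$ time per match, and $O(n|C|)$ time to skip obsolete list entries.

For $W=1$, breadth-first search supplies both the distances and the sorted lists. ∎

## 4 Lower bounds

In both of our reductions, each node has an intended center. The intended assignment is forced when the original instance has no solution, and it has a blocking pair otherwise. We force it one piece at a time.

**Lemma 9.** *Let $U$ be a set of nodes and $Z$ a set of centers with total quota $|U|$. Suppose that all pairs in $U\times Z$ have distance at most $t$. Suppose also that $d(u,c)>t$ whenever exactly one of $u\in U$ and $c\in Z$ holds. Then every stable matching assigns $U$ to $Z$.*

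*Proof.* If some $u\in U$ is assigned elsewhere, then some $c\in Z$ receives a node outside $U$, and $(u,c)$ is blocking. ∎

After applying the lemma, we may disregard the nodes in $U$ and the centers in $Z$. The rest of the assignment is still stable, with distances measured in the whole graph.

### 4.1 Sparse graphs

We use the following hypothesis of Ancona et al. [2]; see also [14].

**Directed cycle detection hypothesis.** For every $\delta>0$ there is an $\ell\ge3$ such that no randomized algorithm detects an $\ell$-cycle in directed graphs with $N$ edges in $O(N^{2-\delta})$ time.

**Theorem 10.** *Fix $0<\delta\le\kappa\le1$. Under this hypothesis, no algorithm finds a stable matching in $O(n^{1+\kappa-\delta})$ time in all connected undirected graphs with $O(n)$ edges, $\Theta(n^\kappa)$ centers of equal quota, diameter $O(n^\kappa)$, and integer lengths at most $\lceil n^{2\kappa-1}\rceil$. The constants describing these graphs may depend on $\delta$.*

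*Proof.* Take the $\ell$ that the hypothesis gives for $\delta/2$, and a directed graph with $N$ edges and no isolated vertices.

As in color-coding [1], color its vertices randomly with $\mathbb Z_\ell$, and keep only the edges from a color to the next color. Split each vertex of color zero into a copy $s$ with its outgoing edges and a copy $t$ with its incoming edges. Forget the directions, and call the resulting layered graph $F$.

The two copies of a vertex are at distance $\ell$ if it lies on a surviving $\ell$-cycle. Otherwise, by parity, they are at distance at least $\ell+2$. A given cycle survives with probability at least $\ell^{-\ell}$. We test $p=\lceil N^\kappa\rceil$ such pairs $(s_i,t_i)$ with one matching instance. It will have a common quota $q=\Theta(N/p)$ and lengths at most $W=\lceil N^{2\kappa-1}\rceil$.

*The core.* Join a new vertex $z$ to each vertex of $F$ by a path of $\ell$ unit edges. This preserves the distinction between distance $\ell$ and distance at least $\ell+2$. If there are now $n_0$ vertices, put $k_0=\lceil n_0/(q-1)\rceil$. Attach $k_0q-n_0$ leaves to $z$ by unit edges, and make $k_0$ of them centers. The resulting *core* has exactly $k_0q$ vertices.

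*The tests.* For $i=1,\dots,p$, put $\sigma_i=(p+i)\ell$ and $R_i=5\sigma_i+\ell+1$. A *stalk* of index $i$ is a new path of length $2\sigma_i$ with a center at its midpoint. Add the following:

- a stalk from $s_i$ to a new vertex $x_i$, and a path of length $R_i$ from $x_i$ to a new center $e_i$;
- a stalk from $t_i$ to a new vertex $x_i'$, a path of length $\sigma_i$ from $x_i'$ to a new center $c_i$, and a path of length $R_i$ from $c_i$ to a new vertex $y_i$.

Each path can be built from $O(1+p/W)=O(N/p)$ edges of integer length at most $W$.

The *home* of a stalk's center is the interior of its stalk. The home of $e_i$ is its path, including $x_i$. The home of $c_i$ consists of its two paths, including $x_i'$ and $y_i$. Choose $q\ge2$ at least as large as every home. Pad each home to size $q$ by attaching unit-length leaves to its center. The graph has $\Theta(N)$ vertices and edges, $\Theta(p)$ centers, and diameter $O(p)$.

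Suppose that $d(s_i,t_i)=\ell$ for some $i$. Then $d(x_i,c_i)=R_i-1$, whereas $d(x_i,e_i)=d(y_i,c_i)=R_i$. Assigning every home to its center is therefore unstable.

Suppose instead that $d(s_i,t_i)\ge\ell+2$ for all $i$. We apply Lemma 9 in the following order.

1. *The core, with $t=\ell+1$.* Every core vertex is within this distance of every core center, and all other vertices are farther away. All other centers are at distance at least $\sigma_1>\ell+1$ from the core.
2. *The homes of the stalk centers, by increasing $i$, with $t=\sigma_i-1$.* Such a home consists of exactly the vertices within distance $t$ of its center. It is more than $\sigma_i$ away from every other remaining stalk center and from $c_i$. All other remaining centers are at least $3\sigma_1>\sigma_p$ away.
3. *The homes of $e_i$ and $c_i$, by increasing $i$, with $t=R_i$.* Each of these two homes is within $R_i$ of its center. For $j\ge i$, the center $e_j$ is more than $R_j\ge R_i$ from every node outside its home. The center $c_j$ is at least $3\sigma_j+2\sigma_{j'}$ from any other remaining home of index $j'\ge i$. If $j>i$ or $j'>i$, this is at least $5\sigma_i+2\ell>R_i$. If $j=j'=i$, the distance is at least $5\sigma_i+\ell+2>R_i$.

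Thus every stable matching assigns each home to its center. Checking this property decides all $p$ tests together.

The $O(N/p)$ instances take $O(N^{2-\kappa})$ time to build and would take $O(N^{2-\delta})$ time to solve. Repetition to control the error probability costs a logarithmic factor. This contradicts the hypothesis. ∎

On these instances, $D=O(n^\kappa)$ bands distinguish all distances. Also, $(1+\varepsilon)$-stability coincides with stability for some $\varepsilon=\Theta(n^{-\kappa})$, because all distances are integers of size $O(n^\kappa)$. For $\kappa\ge\frac12$, we have $\sqrt{nW}=O(n^\kappa)$. Under the hypothesis, then, a bound that is near-linear in $m$ cannot replace any of the factors $k$, $D$, $1/\varepsilon$ or $\sqrt{nW}$ by a smaller power.

### 4.2 Road networks with overpasses

A graph is *1-planar* if it can be drawn with at most one crossing on each edge. Such graphs have separators of size $O(\sqrt n)$.

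In *negative triangle detection*, we are given $N\times N$ matrices $A,B,C$ with entries in $\{0,\dots,U\}$, where $U=N^{O(1)}$. We must decide whether $A_{ah}+B_{hb}<C_{ab}$ for some $a,h,b$. The direct algorithm takes cubic time, and the problem is equivalent to all-pairs shortest paths under subcubic reductions [17].

**Theorem 11.** *Suppose that stable matchings can be found in $O(n^\gamma)$ time, with $\gamma\ge1$, in undirected 1-planar graphs with polynomially bounded integer lengths and all quotas equal to two. Then negative triangles can be detected in $O(N^{2\gamma})$ time.*

*Proof.* Draw a horizontal road for each index $h$, a vertical road for each $a$, and another vertical road for each $b$. Put a vertex at each end of a road and between consecutive crossings, and give every road edge length $2$. The crossings are not vertices.

At each crossing, join the vertex just above it to the vertex just to its left by a *ramp*. Give the ramp length $10N(U+1+A_{ah})$ or $10N(U+1+B_{hb})$, as appropriate. The ramps add no crossings.

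Let $s_a$ and $t_b$ be the top ends of the vertical roads, and put
$$\theta_{ab}=10N(2U+2+C_{ab})-1 .$$
A path from $s_a$ to $t_b$ uses either two ramps on a common horizontal road, or at least four ramps. The road edges on a direct two-ramp route have total length at most $8N$. Hence $d(s_a,t_b)<\theta_{ab}$ if some $h$ has $A_{ah}+B_{hb}<C_{ab}$, and $d(s_a,t_b)>\theta_{ab}$ otherwise.

Make each road vertex a center, and attach a leaf to it by a unit edge. These two vertices form its home. Number the pairs $(a,b)$ by $i=1,\dots,N^2$. Put $\Gamma=10N(3U+2)$, which exceeds every $\theta_{ab}$, and put $R_i=2i\Gamma+\theta_{ab}$. For each $i$, attach the following by single edges:

- a vertex $x_i$ to $s_a$, and a center $c_i$ to $t_b$, both at length $i\Gamma$;
- a center $e_i$ to $x_i$, and a vertex $y_i$ to $c_i$, both at length $R_i$.

The new homes are $\{e_i,x_i\}$ and $\{c_i,y_i\}$. The graph is 1-planar and has $O(N^2)$ vertices.

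If pair $i$ belongs to a negative triangle, then $(x_i,c_i)$ blocks the assignment of homes to their centers. If there is no negative triangle, Lemma 9 forces that assignment. Apply it first to the homes of the road vertices, with $t=1$. Then apply it to the other homes by increasing $i$, with $t=R_i$.

To check the conditions at step $i$, note that the $R_i$ are increasing. For $j\ge i$, the center $e_j$ is more than $R_j$ from all nodes outside its home. The center $c_j$ is at least $(j+j')\Gamma$ from another home of index $j'\ge i$, and this exceeds $R_i$ unless $j=j'=i$. In that case the distance is at least $2i\Gamma+d(s_a,t_b)>R_i$. ∎

Any improvement to the exponent $3/2$ for exact stability in such networks therefore gives twice that improvement over cubic time for negative triangles. For fixed $\varepsilon$, Theorem 7 handles the same networks in near-linear time.

## 5 Conclusions

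We have shown that matching nodes to centers within a distance threshold takes near-linear expected time in every network. Stable districts can therefore be found at near-linear cost per band of distance, whatever the number of centers. Small integer lengths allow exact stability in subquadratic time in sparse graphs. Conditional lower bounds match the exponents of both results.

Several questions remain.

- Can threshold matching be solved deterministically in $O(m\,\mathrm{polylog}\,n)$ time?
- Can the logarithmic factors be reduced enough to compete with circle-growing on real maps?
- In directed graphs, we let both sides use the distance from the node to the center. If centers instead rank nodes by the return trip, matching closest pairs no longer guarantees stability. Is approximate stability still possible in near-linear time?
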